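# THE STRUCTURAL DIMENSION OF REGRESSION IN METRIC SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Nonlinear sufficient dimension reduction replaces a predictor in a metric space by finitely many real functions that generate the central σ-field. It has been unclear how many functions this takes. We show that Lipschitz reductions obey a zero–one law. A regression has a rank $r$, which counts the independent directions in which its conditional distribution can be differentiated. A typical unbiased reduction with more than $r$ coordinates is exactly sufficient. With $r$ or fewer coordinates, the sufficient reductions are nowhere dense. The underlying result is an almost sure embedding theorem whose threshold is sharp for every probability measure on every complete separable metric space. The threshold can be finite when the Hausdorff dimension is infinite. For regular models on manifolds, the least number of sufficient predictors is $r$ or $r+1$. We also estimate the predictors consistently, construct an estimator of $r$ whose lower limit is correct, and show that no estimator of $r$ is consistent in general.

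## 1. Introduction

Sufficient dimension reduction (SDR) looks for a small summary of a predictor $X$ that retains everything $X$ says about a response $Y$. In the linear theory, which began with sliced inverse regression (Li, 1991, SIR), the summary is a projection,
$$Y\perp\!\!\!\perp X\mid \beta_1^{\mathsf T}X,\dots,\beta_k^{\mathsf T}X .$$
The smallest possible $k$ is the dimension of a subspace, and is called the structural dimension.

The nonlinear theory of Lee, Li and Chiaromonte (2013) asks instead that
$$Y\perp\!\!\!\perp X\mid f_1(X),\dots,f_k(X). \tag{1}$$
Its target is the central σ-field. Virta, Lee and Li (2022) carried this theory to predictors and responses in metric spaces. They observed that generating sets of one σ-field can have very different sizes, so that the meaning of dimension is no longer clear. They also left the selection of $k$ open.

Two natural definitions fail. If the $f_j$ need only be continuous, one function suffices for a Euclidean predictor with a density (Denny, 1964). If $k$ is identified with the rank of the regression operator, as in Choi, Tang and Li (2026), it is infinite already for a single-index model with normal errors.

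In this article, we answer the question for Lipschitz functions, the regularity class that the metric itself defines. We attach to the regression a rank $r\in\{0,1,\dots,\infty\}$, defined by differentiation along random pieces of curves. Among the unbiased 1-Lipschitz reductions with $k$ coordinates, those satisfying (1) form a dense $G_\delta$ if $k>r$, and a nowhere dense set if $k\le r$. Thus $r+1$ is the number of predictors at which sufficiency changes from exceptional to typical. The result needs no manifold structure, doubling condition, completeness of the central σ-field, or positive definite kernel on the predictor space.

Our result is related to three lines of work. First, Barankin and Katz (1959) studied sufficient statistics of minimal dimension through Jacobian ranks, in smooth Euclidean models. Second, Alberti et al. (2019) and Barański, Gutman and Śpiewak (2020) proved almost sure embedding theorems. The latter show that almost every linear map into $\mathbb R^k$ is almost surely injective for a Euclidean measure carried by a set of zero $k$-dimensional Hausdorff measure. That condition is sufficient. We allow nonlinear maps and arbitrary metric spaces, and obtain a weaker condition that is also necessary. Third, Bate (2020) showed that typical Lipschitz maps collapse purely unrectifiable sets, and Bate and Takáč (2024) studied the rectifiable case. Those results concern the size of the image of a set of finite Hausdorff measure, rather than injectivity.

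Our Lemma 3 adapts Bate's construction. To our recollection, a dimension bound for typical images of general measures has also been announced by Takáč and Weigt, and we claim no novelty for the singularity statement in Theorem 1(a). The rank is that of the theory of derivations and Alberti representations (Weaver, 2000; Bate, 2015; Schioppa, 2016). Our contribution is to show that it is the exact threshold for lossless reduction, with a converse valid for every measure.

Section 2 defines the rank, and Section 3 states the main results. Sections 4 and 5 treat estimation, and Section 6 gives examples. The proofs are in the Appendix.

## 2. Nonlinear SDR and the Rank of a Regression

Let $X$ and $Y$ take values in complete separable metric spaces $(\Omega_X,d_X)$ and $(\Omega_Y,d_Y)$. All σ-fields are completed. A σ-field $\mathcal G\subseteq\sigma(X)$ is *sufficient* if $Y\perp\!\!\!\perp X\mid\mathcal G$. The smallest one is the *central σ-field* $\mathcal G_{Y|X}$.

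Fix a continuous characteristic kernel $\kappa_Y$ with $\kappa_Y(y,y)\le1$, and put
$$F(x)=\mathrm E\{\kappa_Y(\cdot,Y)\mid X=x\}.$$

**Assumption 1.** The map $F$ has a Lipschitz version.

This holds in the setting of Virta, Lee and Li (2022) with a Gaussian predictor kernel. Their Assumptions 1–3 make $F$ a bounded affine image of the feature map of that kernel, and the feature map is Lipschitz.

For a metric space $(Z,\rho)$, let $\mathcal L_k(Z)$ be the set of bounded 1-Lipschitz maps from $Z$ to Euclidean $\mathbb R^k$. It is complete under the supremum norm $\|\cdot\|$. A property is *typical* if it holds on a dense $G_\delta$.

**Definition 1.** The class of *unbiased reductions* with $k$ coordinates is
$$\mathcal S_k=\{f\in\mathcal L_k(\Omega_X): f(X)\text{ is }\mathcal G_{Y|X}\text{-measurable}\}.$$

Put $\rho_*(x,x')=\sup_{f\in\mathcal S_1}|f(x)-f(x')|$. Identify points at $\rho_*$-distance zero and complete. This gives a separable metric space $Z_*$ and a 1-Lipschitz map $T_*:\Omega_X\to Z_*$, neither of which depends on $\kappa_Y$.

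**Lemma 1.** *Suppose Assumption 1 holds. Then $\sigma\{F(X)\}=\sigma\{T_*(X)\}=\mathcal G_{Y|X}$, and $\phi\mapsto\phi\circ T_*$ is an isometry from $\mathcal L_k(Z_*)$ onto $\mathcal S_k$.*

We next define differentiation for a Borel probability measure $\nu$ on a complete separable space $(Z,\rho)$. A *fragment* is a 1-Lipschitz map $\gamma:C\to Z$ on a nonempty compact set $C\subset\mathbb R$. Fragments are topologized by the Hausdorff distance between their graphs. For Lipschitz $f$, extend $f\circ\gamma$ affinely across the gaps of $C$ and constantly beyond its ends. The derivative $(f\circ\gamma)'(t)$ exists for almost every $t$ and is Borel in $(\gamma,t)$.

A random fragment $\gamma$ together with a random time $\tau$ in its domain is an *admissible pair* if

1. $\tau$ has a Lebesgue density given $\gamma$, and
2. the law of $\gamma(\tau)$ is absolutely continuous with respect to $\nu$.

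Each admissible pair defines a *derivative* $f\mapsto Df\in L_1(\nu)$ by
$$\int b\,Df\,d\nu=\mathrm E\{b(\gamma(\tau))\,(f\circ\gamma)'(\tau)\}\quad\text{for all bounded Borel } b. \tag{2}$$

**Definition 2.** The *rank* $r(\nu)$ is the supremum of those $k$ for which there are derivatives $D_1,\dots,D_k$ and Lipschitz functions $\phi_1,\dots,\phi_k$ with $\nu\{\det(D_i\phi_j)\ne0\}>0$. It is zero if there is no such $k$. For a statistic $T$, we write $r(T)$ for the rank of the law of $T(X)$. The *rank of the regression* is $r_{Y|X}=r(T_*)$.

A fragment plays the role of a one-parameter submodel, and $D$ that of its score. The rank is therefore a metric analogue of the rank of the Fisher information. The second admissibility condition discards submodels that the distribution of $X$ does not see.

## 3. A Zero–One Law for Sufficient Predictors

### 3.1 Metric predictor

Call $f\in\mathcal L_k(Z)$ *lossless* if it generates the Borel σ-field of $Z$ up to $\nu$-null sets. Equivalently, $f$ is injective on a Borel set of full measure. Call $f$ *singular* if its law $f_\#\nu$ is singular with respect to Lebesgue measure.

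**Theorem 1.** *Let $\nu$ be a Borel probability measure on a complete separable metric space $Z$, and let $k\ge1$.*

*(a) If $k>r(\nu)$, the lossless maps and the singular maps are both dense $G_\delta$ subsets of $\mathcal L_k(Z)$.*

*(b) If $k\le r(\nu)$, both sets are nowhere dense in $\mathcal L_k(Z)$.*

If $\nu$ is carried by a set of zero $k$-dimensional Hausdorff measure, every member of $\mathcal L_k(Z)$ is singular, so $k>r(\nu)$. Hence the rank never exceeds the Hausdorff dimension. Section 6.2 shows that the difference can be infinite.

Theorem 1 and Lemma 1 immediately give the result for regression.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) If $k>r_{Y|X}$, a typical $f\in\mathcal S_k$ satisfies $\sigma\{f(X)\}=\mathcal G_{Y|X}$.*

*(b) If $k\le r_{Y|X}$, the sufficient members of $\mathcal S_k$ are nowhere dense.*

*(c) Let $T$ be any Lipschitz sufficient statistic with values in a complete separable metric space $Z$. If $k>r(T)$, then $\phi\{T(X)\}$ is sufficient for a typical $\phi\in\mathcal L_k(Z)$.*

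By (a), any $r_{Y|X}+1$ bounded Lipschitz unbiased predictors become exhaustive after an arbitrarily small uniform perturbation. Taking $T(X)=X$ in (c) gives one reduction that is sufficient for all responses at once.

The theorem has two limits. It gives no modulus of continuity for the link between $f(X)$ and $Y$. Also, "nowhere dense" cannot be replaced by "empty"; see Section 6.3.

### 3.2 Manifold predictor

In regular models, exceptional reductions save at most one coordinate. Let $d_{Y|X}$ be the least number of Lipschitz functions, unbiased or not, that satisfy (1).

**Assumption 2.** The space $\Omega_X$ is a connected Riemannian manifold with its geodesic distance, and $X$ has a positive density. The map $F$ is $C^1$ with constant rank $m$ on an open set of probability one.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Then $r_{Y|X}=r(F)=m$, and*
$$m\le d_{Y|X}\le m+1 .$$
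*If $\Omega_X$ is a closed manifold of dimension $m\geq 1$ and $\mathcal G_{Y|X}=\sigma(X)$, then $d_{Y|X}=m+1$.*

## 4. Sample Estimation

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. We work with the statistic $F$, write $\nu$ for the law of $F(X)$, and put $r=r(F)$. The procedures below establish what can be learned. They are not computationally efficient.

**Assumption 3.** The space $\Omega_Y$ is compact.

The set $Z$ of kernel mean embeddings of distributions on $\Omega_Y$ is then known, convex and compact.

### 4.1 Estimation of the information loss

For a dense sequence $(z_j)$ in $Z$, define $\Phi(z)=(2^{-j}\min\{\rho(z,z_j),1\})_{j\ge1}\in\ell_2$. This map is 1-Lipschitz, has norm at most one, and generates the Borel σ-field. Put
$$L_\nu(\phi,h)=\int|\Phi-h\circ\phi|\,d\nu,\qquad \ell(\phi)=\inf_h L_\nu(\phi,h), \tag{3}$$
where $h$ ranges over bounded Lipschitz maps $\mathbb R^k\to\ell_2$. The infimum is the same over bounded Borel maps, and $\ell(\phi)=0$ exactly when $\phi$ is lossless. Definition (3) makes sense on any separable $Z$.

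Slice the sample into the Voronoi cells of its first $\lfloor\sqrt n\rfloor$ predictors, breaking ties by index. Let $\hat F_n(x)$ be the average of $\kappa_Y(\cdot,Y_i)$ over the cell of $x$, and let $\hat\nu_n$ be the empirical law of the $\hat F_n(X_i)$. Define
$$q_n=\frac1n\sum_{i\le n}\min_{j\le\sqrt n}\{d_X(X_i,X_j)\wedge1\},\qquad w_n=\inf_{\delta>0}\Big\{2\delta+\sqrt{N(\delta)/n}\Big\},$$
where $N(\delta)$ is the least size of a Borel partition of $Z$ into sets of diameter at most $\delta$. With $\epsilon_n=\sqrt{q_n}+w_n+3n^{-1/4}$, our estimator of the loss is
$$\hat L_n(\phi,h)=L_{\hat\nu_n}(\phi,h)+(1+\operatorname{Lip}h)\,\epsilon_n .$$

### 4.2 Estimation of the predictors and the rank

For each $k$, take a countable dense subset of $\mathcal L_k(Z)$ and a countable family of Lipschitz maps dense in $C_0(\mathbb R^k;\ell_2)$. List all pairs from these two families as $(\phi_a,h_a)$, $a\ge1$.

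To estimate the predictors, fix any $\phi^{(0)}\in\mathcal L_k(Z)$ and $s_0>0$. At stage $j$, find the first $a\le n$ with
$$\|\phi_a-\phi^{(j-1)}\|<s_{j-1}/2,\qquad \hat L_n(\phi_a,h_a)<2^{-j}.$$
Set $\phi^{(j)}=\phi_a$ and $s_j=\min\{s_{j-1}/2,\ 2^{-j}/(1+\operatorname{Lip}h_a)\}$. Stop when no such $a$ exists, or after $n$ stages, and call the last map $\hat\phi_n$.

To estimate the rank, let $N_{k,n}$ be the largest $N\le n$ with the following property: for every $a\le N$ there is an $a'\le n$ with
$$\|\phi_{a'}-\phi_a\|<1/N,\qquad\hat L_n(\phi_{a'},h_{a'})<1/N .$$
Put $N_{k,n}=0$ if there is no such $N$. Let $\hat r_n+1$ be the least $k\le n$ for which $N_{k,n}>\max_{i<n}N_{k,i}$, and put $\hat r_n=n$ if there is none.

## 5. Asymptotic Theory

**Theorem 4.** *Suppose Assumptions 1 and 3 hold.*

*(a) If $k>r$, there is a nonrandom $\phi\in\mathcal L_k(Z)$ such that $\phi\{F(X)\}$ generates $\mathcal G_{Y|X}$ and, almost surely,*
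$$\|\hat\phi_n-\phi\|\to0,\qquad \frac1n\sum_{i\le n}\big|\hat\phi_n\{\hat F_n(X_i)\}-\phi\{F(X_i)\}\big|\to0 .$$

*(b) Almost surely, $\liminf_n\hat r_n=r$. This includes the case $r=\infty$.*

The lower limit in (b) cannot be improved to a limit, by an information criterion or by any other method.

**Theorem 5.** *Let $X\in[0,1]$, let $Y$ be binary, and let $P(Y=1\mid X)=X$. No estimator converges in probability to $r$ for every distribution of $X$.*

## 6. Examples

### 6.1 Torus data

Virta, Lee and Li (2022) simulate $Y=d_X(X,x_0)+\varepsilon$, with $X$ uniform on the flat two-dimensional torus and $\varepsilon$ normal. Distinct normal location laws are linearly independent, so the values of $F$ span an infinite-dimensional space. Nevertheless, $r_{Y|X}=d_{Y|X}=1$.

If instead $Y$ is $X$ plus wrapped normal noise, Theorem 3 gives $r_{Y|X}=2$ and $d_{Y|X}=3$. Both values in Theorem 3 therefore occur on the same space.

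### 6.2 Image data

**Proposition 1.** *Let $(W,\rho_0)$ be complete and separable, and let $0<\alpha<1$. Give $\mathbb R^p\times W$ the metric $|u-u'|+\rho_0(w,w')^\alpha$. Every law on this space has rank at most $p$. Equality holds if the first component has a conditional density given the second.*

The $L_2$ distance between binary images is the square root of their $L_1$ distance. So if $X$ consists of $p$ real covariates and a binary image in $L_2$, a typical reduction with $p+1$ coordinates is sufficient for every response.

For instance, divide the unit square into infinitely many vertical strips, and fill them to independent uniform heights. The filled areas of any $k$ strips are Lipschitz functions of the image and have a joint density. Hence every set of full probability has infinite Hausdorff dimension, and earlier embedding theorems give no finite reduction. Yet one Lipschitz function of the image is lossless. Under the $L_1$ distance, varying the heights one at a time shows that the same data have infinite rank.

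### 6.3 An exceptional reduction

Let $Z$ be a product of $p$ Cantor sets of positive length, with its uniform law. Coordinate fragments show that its rank is $p$. Take nonempty proper clopen sets $A_j$ that separate points, and choose
$$0<c_j\le\min\{c_{j-1}/3,\ 2^{-j}\operatorname{dist}(A_j,Z\setminus A_j)\},\qquad c_0=1.$$
Then $\sum_jc_j1_{A_j}$ is 1-Lipschitz and injective. So outside regular models, the least number of predictors can lie far below the rank. Theorem 1(b) says that such reductions are always exceptional.

## Appendix. Proofs of the theoretical results

**Proof of Lemma 1.** The mean embedding is continuous and injective on probability measures, so it has a Borel inverse on its range. Thus the conditional law of $Y$ is a function of $F(X)$, and $F(X)$ is sufficient. For any sufficient $\mathcal G$, we have $F(X)=\mathrm E\{\kappa_Y(\cdot,Y)\mid\mathcal G\}$. Hence $\sigma\{F(X)\}=\mathcal G_{Y|X}$.

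The family $\mathcal S_1$ is separable under pointwise convergence. So each $\rho_*(X,x')$ is a countable supremum of $\mathcal G_{Y|X}$-measurable variables, and $T_*(X)$ is $\mathcal G_{Y|X}$-measurable. Taking inner products with unit vectors shows that $F$ is Lipschitz for $\rho_*$, and that every $f\in\mathcal S_k$ is 1-Lipschitz for $\rho_*$. These maps therefore factor through $T_*$, whose range is dense. This gives the remaining claims. □

**Proof of Theorem 1.** We write $\mathcal L_k=\mathcal L_k(Z)$ and $\Delta f=f(x)-f(y)$. We first collect some facts, then prove three auxiliary lemmas, and then prove the theorem.

By (2), every derivative is linear, satisfies $\int|Df|\,d\nu\le\operatorname{Lip}f$, and obeys the chain rule for Lipschitz $C^1$ outer functions. Also, $Df=0$ almost everywhere on any open set where $f$ is constant. Finally,
$$f_n\to f\text{ pointwise},\quad \sup_n\operatorname{Lip}f_n<\infty\quad\Longrightarrow\quad Df_n\to Df\text{ weakly in }L_1(\nu). \tag{4}$$
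Indeed, $(f_n\circ\gamma)'\to(f\circ\gamma)'$ weak\* in $L_\infty(\mathbb R)$ for each $\gamma$, and $\tau$ has a conditional density.

For a finite measure $\alpha$ and a Radon measure $\beta$ on $\mathbb R^k$, let
$$\operatorname{ov}(\alpha,\beta)=(\alpha\wedge\beta)(\mathbb R^k)=\inf_{\xi\in C_c,\ 0\le\xi\le1}\Big\{\int(1-\xi)\,d\alpha+\int\xi\,d\beta\Big\}.$$
Both $f\mapsto\operatorname{ov}(f_\#\nu,\beta)$ and the loss $\ell$ in (3) are infima of continuous functions on $\mathcal L_k$, hence upper semicontinuous. Thus the singular maps and the lossless maps are $G_\delta$ sets.

Call $f\in\mathcal L_k$ *degenerate* for $\nu$ if there is a Borel field of unit vectors $e:Z\to\mathbb R^k$ such that
$$\big\langle e(\gamma(\tau)),(f\circ\gamma)'(\tau)\big\rangle=0\quad\text{almost surely, for every admissible pair.} \tag{5}$$

We use one deep published result. It combines Alberti and Marchese (2016, Theorem 1.1) with De Philippis and Rindler (2016, Theorem 1.14).

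> Let $\lambda$ be a finite singular measure on $\mathbb R^k$. Then its decomposability bundle is proper almost everywhere. That is, there is a Borel field of hyperplanes $V(y)$ with the following property. Whenever a measurable mixture of length measures on 1-rectifiable sets is absolutely continuous with respect to $\lambda$, almost all of these sets are tangent to $V$ at almost all of their points.

Consider an admissible pair for $\lambda$. By the area formula, the conditional law of $\gamma(\tau)$ given $\gamma$, restricted to $\{\gamma'(\tau)\ne0\}$, is equivalent to length measure on a rectifiable set. The tangent to that set is spanned by $\gamma'(\tau)$. Hence
$$\gamma'(\tau)\in V(\gamma(\tau))\quad\text{almost surely.} \tag{6}$$

**Lemma 2.** *If $k>r(\nu)$, every $f\in\mathcal L_k$ is degenerate.*

*Proof.* For a countable family of derivatives, let $V(z)$ be the span of the vectors $Df(z)$. Taking a countable union gives a family that maximizes $\int\dim V\,d\nu$. For this family, $Df\in V$ almost everywhere for every derivative $D$. Since $k>r(\nu)$, we have $\dim V<k$ almost everywhere. Choose a Borel unit field $e\perp V$.

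Suppose the inner product in (5) is positive with positive probability. Conditioning on this event gives another admissible pair. Its derivative satisfies $\int\langle e,Df\rangle\,d\nu>0$, a contradiction. Negative values are excluded in the same way. □

The second lemma flattens a degenerate map without increasing its Lipschitz constant. Step 1 is the argument of Rainwater (1969), and Step 2 follows Bate (2020).

**Lemma 3.** *Let $f\in\mathcal L_k$ be degenerate, and let $\epsilon>0$. There are a map $g\in\mathcal L_k$ with $\|g-f\|<\epsilon$, and finitely many disjoint open sets of total measure greater than $1-\epsilon$, each of which $g$ maps into an affine hyperplane.*

*Proof.* Fix a small $\delta>0$ and put $\theta=\sqrt\delta$. Choose finitely many disjoint compact sets $K_l$ of total measure greater than $1-\delta$, and unit vectors $e_l$ with $|e-e_l|<\delta$ on $K_l$. Choose Lipschitz functions $\chi_l:Z\to[0,1]$ with disjoint supports, with $\chi_l=1$ near $K_l$. Then fix $\eta\in(0,\theta)$ with $3\eta\sum_l\operatorname{Lip}\chi_l\le\theta$.

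In Steps 1–3, fix $l$ and write $K=K_l$ and $h=\langle e_l,f\rangle$. By (5), every admissible pair satisfies
$$|(h\circ\gamma)'(\tau)|<\delta\quad\text{almost surely on }\{\gamma(\tau)\in K\}. \tag{7}$$

*Step 1: passing to all fragments.* Let $\Gamma$ be the compact set of fragments $\gamma:C\to K$, with $C\subseteq[0,1]$, such that
$$h(\gamma(t'))-h(\gamma(t))\ge\delta(t'-t)\quad\text{for all }t<t'\text{ in }C.$$
Let $m_\gamma$ be the image under $\gamma$ of Lebesgue measure on $C$. For continuous $\xi\ge0$, Fatou's lemma shows that $\gamma\mapsto\int\xi\,dm_\gamma$ is upper semicontinuous.

For every probability $\pi$ on $\Gamma$, the measure $\int m_\gamma\,\pi(d\gamma)$ is singular to $\nu$. Otherwise, its restriction to some Borel set $B$ would be nonzero and absolutely continuous. Normalizing $1\{t\in C,\ \gamma(t)\in B\}\,dt\,\pi(d\gamma)$ would then give an admissible pair contradicting (7). Hence
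$$\sup_\pi\ \inf_{\xi\in C(K;[0,1])}\Big\{\int_K(1-\xi)\,d\nu+\iint\xi\,dm_\gamma\,\pi(d\gamma)\Big\}=0 .$$
By Sion's minimax theorem, there are $\xi_j$ with $\int_K(1-\xi_j)\,d\nu\le2^{-j}$ and $\int\xi_j\,dm_\gamma\le2^{-j}$ for all $\gamma\in\Gamma$. The set $A=\{\xi_j\to1\}$ has full $\nu$-measure in $K$ and is null for every $m_\gamma$.

Choose a compact $K'\subseteq A$ with $\nu(K')\ge(1-\delta)\nu(K)$. Every fragment $\gamma:C\to K'$ then satisfies
$$(h\circ\gamma)'\le\delta\quad\text{almost everywhere on }C. \tag{8}$$
To see this, let $E_j$ be the closed set of $t\in C$ at which all difference quotients of $h\circ\gamma$, taken within $C$ over distances below $1/j$, are at least $\delta$. The $E_j$ cover the set where the derivative exceeds $\delta$. The restriction of $\gamma$ to a closed piece of $E_j$ of diameter below $1/j$ is, after a time shift, a member of $\Gamma$ with image in $A$. So that piece is null.

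*Step 2: making $h$ locally almost constant.* For $s>0$, put
$$c_s(x,y)=\delta\rho(x,y)+|h(x)-h(y)|\,1\{\rho(x,y)>s\}.$$
We claim that, for some $s$, every finite chain $z_0,\dots,z_N$ in $K'$ satisfies
$$h(z_N)-h(z_0)\le\eta+\sum_ic_s(z_{i-1},z_i). \tag{9}$$

Suppose not, and take violating chains with $s\to0$. Their lengths are at most $\operatorname{diam}(K')/\delta$. Parametrized by cumulative length, they are fragments with finite domains. A subsequence converges to a fragment $\gamma:C\to K'$, with $\min C=0$ and $\max C=L$.

Each gap $(a,b)$ of $C$ is the limit of single steps of the chains, and these steps are eventually longer than $s$. Passing to the limit with finitely many gaps, and then exhausting the gaps, gives
$$h(\gamma(L))-h(\gamma(0))\ge\eta+\delta L+\sum_{(a,b)}|h(\gamma(b))-h(\gamma(a))| .$$
But the left side equals $\int_C(h\circ\gamma)'$ plus the signed increments over the gaps. This contradicts (8) and proves the claim.

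For $z\in K'$, let $h_s(z)$ be the infimum of $h(z_0)+\sum_ic_s(z_{i-1},z_i)$ over chains ending at $z$. By (9),
$$h-\eta\le h_s\le h,\qquad|\Delta h_s|\le c_s(x,y).$$

*Step 3: rounding.* Let $p=\min(\eta,\delta s)$. Averaging over $a\in[0,p)$ gives an $a$ for which the finitely many nonempty compact sets
$$B_j=\{z\in K':a+jp\le h_s(z)\le a+(j+1-\theta)p\}$$
have total measure at least $(1-\theta)\nu(K')$. Put $u=a+jp$ on $B_j$. Then $|\Delta u|\le|\Delta h_s|/\theta$ and $|\Delta u|\le|\Delta h_s|+p$. Using the first bound when $\rho\le s$ and the second when $\rho>s$, we get
$$|\Delta u|\le|\Delta h|+2\theta\rho,\qquad|u-h|\le2\eta .$$

The $B_j$ are at positive distances from each other. We may therefore extend $u$ as a constant to small disjoint open neighborhoods of them, on which $\chi_l=1$, so that
$$|\Delta u|\le|\Delta h|+3\theta\rho,\qquad|u-h|\le3\eta. \tag{10}$$
The expression $|\Delta h|+3\theta\rho$ is a metric. Extend $u$ to $Z$ by McShane's theorem in this metric, and truncate it between $h-3\eta$ and $h+3\eta$. Then (10) holds on all of $Z$.

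*Step 4: gluing.* Put $f^{(l)}=f+(u-h)e_l$. Only the component along $e_l$ has changed, so (10) shows that $f^{(l)}$ is $(1+3\theta)$-Lipschitz. The map
$$g_0=f+\sum_l\chi_l\,(f^{(l)}-f)$$
is a pointwise convex combination of $f$ and the $f^{(l)}$. Its Lipschitz constant is at most $1+3\theta+3\eta\sum_l\operatorname{Lip}\chi_l\le1+4\theta$.

Take $g=g_0/(1+4\theta)$. Then $\|g-f\|\le3\theta+4\theta\|f\|$. The function $\langle e_l,g\rangle$ is constant on each neighborhood from Step 3, and these have total measure at least $(1-\delta)^2(1-\theta)$. It remains to take $\delta$ small. □

The third lemma is the converse for singular maps. A flat map can be corrugated in the normal direction. This raises the nuclear norm of its derivative to first order, but its Lipschitz constant only to second order.

**Lemma 4.** *If $k\le r(\nu)$, the singular maps are nowhere dense in $\mathcal L_k$.*

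*Proof.* Take $D_1,\dots,D_k$ and a 1-Lipschitz $\phi=(\phi_1,\dots,\phi_k)$ as in Definition 2. Write $\mathbf Df$ for the matrix with columns $D_if$. Let $\sigma(z)$ be the least singular value of $\mathbf D\phi(z)$, so that $c=\int\sigma\,d\nu\in(0,\infty)$. With $\|\cdot\|_*$ denoting the nuclear norm, put
$$J(f)=\int\|\mathbf Df\|_*\,d\nu .$$
On $\mathcal L_k$ we have $0\le J\le k$, and $J$ is lower semicontinuous by (4).

Suppose the singular maps are dense in a ball $B(f_0,a)$. Define
$$G(f)=J(f)-\frac{k+2}{a}\|f-f_0\|,\qquad M=\sup_{\mathcal L_k}G\ge0 .$$
For $0<\epsilon<1$, the set $O=\{G>M-\epsilon^2\}$ is open, nonempty and contained in $B(f_0,a)$. Choose a singular $f\in O$.

Let $P$ be the projection of $\mathbb R^k$ onto a ball whose interior contains the closure of $f(Z)$. By (6), $P$ is degenerate for $f_\#\nu$. Apply Lemma 3 to $P$ and compose the result with $f$. This gives a map $g\in O$, disjoint open sets $U_l\subseteq Z$ of total measure as close to one as we wish, and unit vectors $e_l$ with $\langle e_l,g\rangle$ constant on $U_l$.

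Choose compact sets $K_l\subseteq U_l$ with $\int_{\cup K_l}\sigma\,d\nu\ge c/2$. Choose $b>0$ so that the $2b$-neighborhood of $K_l$ lies in $U_l$. Let $\chi_l:Z\to[0,1]$ be Lipschitz, equal to one near $K_l$, and supported in its $b$-neighborhood. For $j\le k$ and $\vartheta\in\{0,\pi/2\}$, put
$$g_{j,\vartheta}=g+\frac\epsilon N\sin(N\phi_j+\vartheta)\sum_l\chi_le_l .$$

For large $N$, these maps are $(1+\epsilon^2)$-Lipschitz. For points at distance at least $b$, this follows because the perturbation is at most $\epsilon/N$. For closer points, either the perturbation vanishes at both, or both lie in one $U_l$. In the latter case, the increments of $g$ and of the perturbation are orthogonal, and
$$|\Delta g_{j,\vartheta}|^2\le\{1+\epsilon^2(1+N^{-1}\operatorname{Lip}\chi_l)^2\}\rho^2\le(1+2\epsilon^2)\rho^2 .$$

We need a matrix inequality. If $e,v$ are unit vectors with $e^{\mathsf T}A=0$ and $Av=0$, then
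$$\|A+e\beta^{\mathsf T}\|_*\ge\|A\|_*+|\beta^{\mathsf T}v|. \tag{11}$$
To prove it, let $W$ be the partial isometry in the polar decomposition of $A$. The matrices $W\pm ev^{\mathsf T}$ have operator norm one, and their inner products with $A+e\beta^{\mathsf T}$ are $\|A\|_*\pm\beta^{\mathsf T}v$.

On $U_l$, the square matrix $A=\mathbf Dg$ satisfies $e_l^{\mathsf T}A=0$, so it has a unit null vector $v$. By (11), the perturbation does not decrease the nuclear norm on $U_l$. Outside the $U_l$ it leaves the derivative unchanged. On $K_l$, the increase is at least
$$\epsilon\,|\cos(N\phi_j+\vartheta)|\,|(\mathbf D\phi\,v)_j| .$$
The average of this quantity over $j$ and $\vartheta$ is at least $\epsilon\sigma/(2k)$. Hence some choice satisfies $J(g_{j,\vartheta})\ge J(g)+c\epsilon/(4k)$.

For that choice, and with $N\ge1/\epsilon$, put $g'=g_{j,\vartheta}/(1+\epsilon^2)\in\mathcal L_k$. Then
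$$J(g')\ge J(g)+\frac{c\epsilon}{4k}-k\epsilon^2,\qquad\|g'-g\|\le\epsilon^2(\|f_0\|+a+1).$$
Thus $M\ge G(g')\ge M+c\epsilon/(4k)-C\epsilon^2$, with $C$ independent of $\epsilon$. This is impossible for small $\epsilon$. □

We now prove the two parts of Theorem 1.

*(a)* By Lemmas 2 and 3, each open set $\{f:\operatorname{ov}(f_\#\nu,\mathrm{Leb})<\epsilon\}$ is dense. By Baire's theorem, the singular maps are dense. Scaling shows that the singular maps with Lipschitz constant below one are also dense.

Take such a map $f$, and a Lebesgue-null Borel set $S$ carrying $f_\#\nu$. By Fubini's theorem, $f_\#\nu(S+t)=0$ for almost every $t\in\mathbb R^k$. Choose disjoint compact sets $K_1,\dots,K_N$ of diameter at most $\epsilon$ and total measure at least $1-\epsilon$. Choose bounded Lipschitz functions $\chi_i$ equal to one on $K_i$ and zero on the other sets.

There are arbitrarily small vectors $t_i$ with $f_\#\nu(S+t_j-t_i)=0$ for all $i\ne j$. For small enough $t_i$, the map $g=f+\sum_it_i\chi_i$ belongs to $\mathcal L_k$. For almost every $z\in K_i$, the point $g(z)$ lies in $S+t_i$ and in no other $S+t_j$. So $g(z)$ determines $i$, and decoding to a fixed point of $\Phi(K_i)$ gives $\ell(g)\le3\epsilon$.

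Every open set $\{\ell<1/j\}$ is therefore dense. By Baire's theorem, the lossless maps are dense.

*(b)* In view of Lemma 4, it remains to find, inside any ball $B(f_0,2a)$, a smaller ball containing no lossless map. We first find maps that stably cover most of a cube, and then fold that cube in half.

For a rational $c>0$ and a rational cube $Q$ of half-side $q<a/4$, consider the closed set
$$\mathcal C_{Q,c}=\big\{f:\operatorname{ov}(f_\#\nu,\ c\,\mathrm{Leb}|_Q)\ge\tfrac34c\,\mathrm{Leb}(Q)\big\}.$$
By the Lebesgue density theorem, these sets cover all nonsingular maps. By Lemma 4 and Baire's theorem, one of them contains a ball $B(f,s)\subseteq B(f_0,a)$. We may assume $\lambda=\operatorname{Lip}f<1$. Move the origin of $\mathbb R^k$ so that $Q=[-q,q]^k$.

Let $\psi(t)=-|t|$ for $t\le2q$, and $\psi(t)=t-4q$ for $t\ge2q$. The folded map $\bar f=(\psi\circ f_1,f_2,\dots,f_k)$ lies in $B(f_0,2a)$. Fix $0<b<\min(q,s)/4$ and put $\eta=(1-\lambda)b/4$. We show that no $g\in B(\bar f,\eta)$ is lossless.

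Define $t:Z\to\mathbb R$ by
$$t=g_1\ \text{ on }\{f_1\le0\},\qquad t=-g_1\ \text{ on }\{0<f_1\le2q\},\qquad t=g_1+4q\ \text{ on }\{f_1>2q\}.$$
Then $(t,g_2,\dots,g_k)$ is uniformly within $\eta$ of $f$. Let $\omega$ be the continuous function with $\omega(0)=0$ that has slope zero within distance $b$ of $\{0,2q\}$ and slope one elsewhere. Put
$$\tilde g=(\omega\circ t,g_2,\dots,g_k).$$
This map is 1-Lipschitz, as three cases show.

- If $x,y$ lie in the same one of the three regions, then $|\Delta\tilde g|\le|\Delta g|$.
- If they lie in different regions and $\rho(x,y)\le b/2$, then $t(x)$ and $t(y)$ lie in one flat piece of $\omega$. Again $|\Delta\tilde g|\le|\Delta g|$.
- If $\rho(x,y)>b/2$, then $|\Delta\tilde g|\le\lambda\rho+2\eta\le\rho$.

Moreover, $\|\tilde g-f\|\le3b+\eta<s$. Hence $\tilde g\in\mathcal C_{Q,c}$.

On the set $\{0<|\tilde g_1|\le q\}$, the construction gives
$$g=(-|\tilde g_1|-b,\tilde g_2,\dots,\tilde g_k).$$
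If $g$ were lossless, we would have $\operatorname{sgn}\tilde g_1=H(g)$ almost surely for a Borel function $H$. The restriction of $\tilde g_\#\nu$ to $Q$ would then be carried by the union of $\{y_1=0\}$ and
$$\{y\in Q:y_1\ne0,\ \operatorname{sgn}y_1=H(-|y_1|-b,y_2,\dots,y_k)\}.$$
The latter set is disjoint from its mirror image in $\{y_1=0\}$, so it occupies at most half of $Q$. This contradicts $\tilde g\in\mathcal C_{Q,c}$, and Theorem 1 is proved. □

**Proof of Theorem 3.** We need one more lemma.

**Lemma 5.** *Let $f:(0,1)^m\to\mathbb R^k$ be Lipschitz, and suppose $H(f(u))=u$ almost everywhere for a Borel map $H$. Then $df$ has rank $m$ on a set of positive measure.*

*Proof.* Suppose the essential supremum of the rank is $j<m$. Choose $j$ components of $f$ and $m-1-j$ coordinates whose differentials have a wedge product $\omega$ that is not almost everywhere zero. Then $d(\psi\circ f)\wedge\omega=0$ almost everywhere for every smooth $\psi$.

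By mollification, $\int d\zeta\wedge\omega=0$ for every compactly supported Lipschitz $\zeta$. Taking $\zeta=\xi\cdot(\psi\circ f)$, with $\xi$ a test function, gives
$$\int(\psi\circ f)\,d\xi\wedge\omega=0 .$$
So the image under $f$ of the signed measure $d\xi\wedge\omega$ vanishes. Pushing it forward by $H$ shows that $d\xi\wedge\omega=0$. As $\xi$ is arbitrary, $\omega=0$, a contradiction. □

Near a point of the open set in Assumption 2, choose a linear map $P$ into $\mathbb R^m$ such that $u=PF$ has rank $m$. Complete $u$ to bi-Lipschitz $C^1$ coordinates $(u,v)$ on a box. Since $\ker dF=\ker du$, the map $F$ depends only on $u$ there. The map $T_*$ is continuous and is almost everywhere a function of $F$, so it too depends only on $u$.

Let $T$ be $F$ or $T_*$. Its law is carried by countably many Lipschitz images of $m$-cubes, so $r(T)\le m$ by the remark after Theorem 1. Conversely, the images under $T$ of the coordinate segments through a uniform point of the $u$-cube give, after a time change, $m$ admissible pairs. The map $PF$ is a Lipschitz function of $T$. Its matrix of derivatives is a positive multiple of the identity on a set of positive measure. Hence $r(T)=m$, and Theorem 2 gives $d_{Y|X}\le m+1$.

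If a Lipschitz $f:\Omega_X\to\mathbb R^k$ is sufficient, then $u$ is almost everywhere a Borel function of $f$ on the box. By Fubini's theorem, Lemma 5 applies to $f(\cdot,v)$ for almost every $v$. Thus $k\ge m$.

For the last claim, suppose $f:\Omega_X\to\mathbb R^m$ is Lipschitz and injective off a null set. By Lemma 5 and the area formula, its image has positive measure. The images of that null set, of the nondifferentiability set and of the critical set are null. So some $y$ has exactly one preimage, and $df$ is invertible there. The mod 2 degree of $f$ at $y$ is then one. But a map from a closed $m$-manifold to $\mathbb R^m$ has mod 2 degree zero. □

**Proof of Theorem 4.** The sample is almost surely dense in the support of $X$. The strong law, applied with any fixed number of cell centers, then gives $q_n\to0$. Compactness gives $w_n\to0$.

Choose $L$ with $|F(x)-F(x')|\le L\{d_X(x,x')\wedge1\}$, and put $\varepsilon_i=\kappa_Y(\cdot,Y_i)-F(X_i)$. Then
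$$\frac1n\sum_i|\hat F_n(X_i)-F(X_i)|\le2Lq_n+\frac1n\sum_{\text{cells }A}\Big|\sum_{i:X_i\in A}\varepsilon_i\Big|. \tag{12}$$
Given the predictors, the last term has mean at most $n^{-1/4}$. The Wasserstein distance $W_1$ between $\nu$ and the empirical law of the $F(X_i)$ has mean at most $w_n$. Both quantities have bounded differences $2/n$. By McDiarmid's inequality and the Borel–Cantelli lemma, each eventually exceeds its bound by at most $n^{-1/4}$.

Thus, almost surely, (12) tends to zero and $W_1(\hat\nu_n,\nu)\le\epsilon_n$ for all large $n$. It follows that, almost surely,
$$\hat L_n\ge L_\nu\ \text{ for all pairs once $n$ is large},\qquad\hat L_n\to L_\nu\ \text{ for each pair}. \tag{13}$$

*(a)* Run the procedure with $L_\nu$ in place of $\hat L_n$, and with no bound on $a$ or on the number of stages. By Theorem 1(a), it never stops. All later iterates stay within $s_j$ of the $j$th, so they converge to some $\phi$. If $h$ is the decoder chosen at stage $j$, then
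$$L_\nu(\phi,h)\le2^{-j}+s_j\operatorname{Lip}h\le2^{1-j}.$$
Hence $\phi$ is lossless, and $\ph\{F(X)\}$ generates $\mathcal G_{Y|X}$ by Lemma 1.

By (13), each strict inequality tested by the sample procedure eventually has its population truth value. So for each $j$, the two procedures eventually agree through stage $j$, and then $\|\hat\phi_n-\phi\|\le2s_j$. The remaining convergence follows from (12).

*(b)* If $k>r$, Theorem 1(a) and (13) give $N_{k,n}\to\infty$.

If $k\le r$, Theorem 1(b) gives a ball without lossless maps. The closed sets $\{\ell\ge1/j\}$ cover this ball, so one of them contains a smaller ball. That smaller ball contains some $\phi_a$, and (13) shows that $N_{k,n}$ is bounded.

Therefore $N_{k,n}$ sets a new record infinitely often exactly when $k>r$. This gives $\liminf_n\hat r_n=r$. □

**Proof of Theorem 5.** Here $F$ is affine and injective. So $r=1$ when $X$ has a density, and $r=0$ when its law is singular. Suppose $\tilde r_n$ is consistent.

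We choose positions $b_1<b_2<\cdots$ inductively. For each $j$, draw a uniformly random Boolean function $H_j$ of $b_j-1$ bits, independently over $j$. Let $P_j$ be the law under which, for each $i\le j$, the binary digit of $X$ at position $b_i$ is $H_i$ of the preceding digits, while all other digits are fair coins. Each $P_j$ has a density. The law $P_\infty$, which imposes all the constraints, is singular.

Given $b_1,\dots,b_j$, there are only finitely many possibilities for $P_j$. Choose $n_j>n_{j-1}$ so that $\tilde r_{n_j}$ is within $1/2$ of one with probability at least $3/4$ under each of them. Then choose $b_{j+1}$ so large that $n_j$ observations have distinct initial strings of length $b_{j+1}-1$ with probability at least $9/10$.

On that event, averaging over $H_{j+1},H_{j+2},\dots$ makes all later digits of the observations independent fair coins. So the averaged law of a sample of size $n_j$ from $P_\infty$ is within $1/10$, in total variation, of the averaged law under $P_j$. Hence the averaged probability under $P_\infty$ that $\tilde r_{n_j}$ is within $1/2$ of one is at least $0.65$ for every $j$. Consistency and dominated convergence force this probability to tend to zero, a contradiction. □

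**Proof of Proposition 1.** Let $w(\cdot)$ be the $W$-component of a fragment, and let $t$ be a density point of its domain. Fix $N$. For $t'$ in the domain and close to $t$, we can join $t$ to $t'$ within the domain by $N$ steps of length at most $2|t-t'|/N$. Hence
$$\rho_0\{w(t),w(t')\}^\alpha\le\big\{N(2|t-t'|/N)^{1/\alpha}\big\}^\alpha=2N^{\alpha-1}|t-t'| .$$
Letting $N\to\infty$ shows that every derivative annihilates the Lipschitz functions of $w$ alone.

Given $D_1,\dots,D_{p+1}$, choose a measurable unit vector $a(z)$ with $\sum_ia_iD_iu=0$. By the chain rule, $\sum_ia_iD_i$ annihilates every Lipschitz $C^1$ function of $u$ and finitely many distances $\rho_0(w,w_j)^\alpha$.

Any 1-Lipschitz $\phi$ is the pointwise limit of $\min_{j\le N}\{\phi(z_j)+\rho(\cdot,z_j)\}$, where $(z_j)$ is dense. After mollifying the outer function, these approximations have the preceding form and uniformly bounded Lipschitz constants. By (4), $\sum_ia_iD_i\phi=0$. So every determinant of order $p+1$ vanishes, and the rank is at most $p$.

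Now suppose $U$ has a conditional density given the second component. For each $i\le p$, let $\gamma$ vary the $i$th coordinate over $[\lfloor U_i\rfloor,\lfloor U_i\rfloor+1]$, keeping everything else fixed, and let $\tau=U_i$. These pairs are admissible, and $(D_iu_j)$ is the identity matrix. □
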